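# Invariance with Missing Data Is a Contamination Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that protect a model from spurious correlations measure its dependence on a nuisance variable, and this variable is often missing. The usual remedy fits one model for the missingness and one for the nuisance. We determine what such models make possible, for every target at once. Suppose their errors are $a$ and $b$. Then any testing or squared-error estimation problem is exactly as hard as the same problem on complete data with a fixed rate of label noise and a contamination of size $ab$, up to constant factors in the sample size, the error bounds and the risk. The label noise can be dropped when the models are uniformly accurate to within a constant. Otherwise dropping it can change the required sample size polynomially. As an application, deciding whether a $k$-valued representation is invariant or $\rho$-far from invariant takes $\sqrt k/\rho^2+k(ab)^2/\rho^4$ records, up to logarithms, over essentially the whole range $ab\ll\rho\ll\min(a,b)$. The familiar rule "complete-data error plus $ab$" is therefore false for invariance.

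**Keywords:** invariant representations, missing data, double robustness, robust statistics, minimax theory

## 1 Introduction

A model that leans on a spurious correlation can be accurate in training and fail when the correlation changes. One defence is to name the responsible *nuisance* and require the model's output to be independent of it given the label (Veitch et al., 2021; Makar et al., 2022; Puli et al., 2022). In practice the nuisance is recorded for only some samples. Goldstein et al. (2022) show that independence among those samples is neither necessary nor sufficient for independence in the population. They estimate the maximum mean discrepancy (MMD) using two auxiliary models, and leave other dependence measures, such as mutual information, for future work.

Behind this lies a general question: given auxiliary models with errors $a$ and $b$, what can be learned about the complete data? For a mean, the doubly robust estimator has error $N^{-1/2}+ab$. This is optimal, and the same holds for a class of linear functionals of a regression (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Independence tests, mutual information and the choice between candidate representations lie outside that theory.

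We answer the question without reference to the form of the target. First, we prove that the missing-data problem is equivalent to a complete-data problem with label noise and contamination. The result holds for arbitrary models and parameters, and it allows continuous nuisances. Next, we give a condition under which contamination alone suffices, and we show that it cannot be omitted. Finally, we derive the sample complexity of certifying invariance. It contains a term that is neither the complete-data rate nor the product of errors.

## 2 Notation and background

**Notation.** Let $X$ be the features, $Y$ the label and $W=(X,Y)$. The nuisance $Z$ takes values in a standard Borel space, and $\Delta=1$ when it is recorded. We observe independent copies of $(W,\Delta,\Delta Z)$. Write $G(w)=P(\Delta=1\mid W=w)$ and $M(\cdot\mid w)$ for the law of $Z$ given $W=w$. For binary $Z$, write $m(w)=M(\{1\}\mid w)$.

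**Modeling under spurious correlations.** If a representation satisfies $h(X)\perp Z\mid Y$, its risk is unaffected by changes in $P(Z\mid Y)$ that preserve $P(Y)$ and $P(X\mid Y,Z)$. Measuring, testing and enforcing this independence all concern the joint law of $(h(X),Y,Z)$.

**Assumptions and scope.** We assume ignorability, $Z\perp\Delta\mid W$. The auxiliary models $\hat G$ and $\hat M$ are fitted on other data and treated as fixed, with $\eta\le\hat G\le1-\eta$.

We write $W=(V,S)$. Here $V$ contains everything that $h,\hat G,\hat M$ and the target depend on. The variable $S\in[0,1]$ is one more recorded feature, such as the digits of $X$ below the precision of the fitted models. The true $G$ and $M$ may depend on $S$ arbitrarily. Only our lower bounds use $S$.

Define the relative errors $\alpha,\beta$ by
$$G(w)=(1+\alpha(w))\,\hat G(v),\qquad M(dz\mid w)=(1+\beta(w,z))\,\hat M(dz\mid v).$$
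A *budget* is a vector $e=(a,\tau,b,\sigma)$. We say that $\alpha$ and $\beta$ are *within budget* if
$$\|\alpha\|_2\le a,\quad|\alpha|\le\tau,\qquad\text{and}\qquad\|\beta\|_2\le b,\quad|\beta|\le\sigma,\quad\textstyle\int\beta\,d\hat M=0 .$$
Norms are taken under the law of $W$, with $z$ drawn from $\hat M$. The value $\tau=1/\eta$ imposes no restriction. For binary $Z$ with $\eta\le\hat m\le1-\eta$, neither does $\sigma=1/\eta$, and $\|\beta\|_2$ is comparable to $\|m-\hat m\|_2$. In that case a budget is the usual pair of mean-square error bounds.

**Targets.** Write $P[\mu,\varphi]$ for the law $\mu(dv)(1+\varphi(v,z))\hat M(dz\mid v)$. A *problem* is any set $\mathcal P$ of such laws together with a loss $\ell(P,t)\ge0$ for each action $t$. We call two kinds of loss *standard*:

- squared error $\|t-\theta(P)\|^2$ for any parameter $\theta$ in a separable Hilbert space, in which case we set $K=1$;
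- any loss on a finite set of $K$ actions.

The first kind covers MMD and mutual information. The second covers tests and selection among $K$ representations.

## 3 Invariance with missing data

We compare three experiments. In each one, the loss is evaluated at the true $P\in\mathcal P$.

- **Missing.** The law of $W$ is arbitrary, $\alpha$ and $\beta$ are within budget, and $(V,Z)\sim P$. We observe $(W,\Delta,\Delta Z)$.
- **Contaminated.** We have $P=P[\mu,\beta]$, and an adversary picks $\alpha(v)$ and $\gamma(v,z)$. All three functions are within budget, with $\gamma$ under the same bounds as $\beta$. We observe complete records from $P[\mu,\beta+\alpha\gamma]$.
- **Diluted.** The parameters are as in the contaminated experiment, but the records come from $P[\mu,\eta(\beta+\alpha\gamma)]$.

In the last two experiments, only parameters that give a nonnegative law are allowed. Without contamination, dilution replaces $Z$ by a draw from $\hat M$ with probability $1-\eta$, so it is a known label noise. Write $R_N^{\rm mis}(e)$, $R_N^{\rm con}(e)$ and $R_N^{\rm dil}(e)$ for the minimax risks with $N$ records.

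### 3.1 Products of errors form a contamination ball

By Cauchy–Schwarz, the contamination $\alpha\gamma$ moves $P$ by at most $ab/2$ in total variation. For binary $Z$ it essentially fills a norm ball. Take $\hat m=1/2$, so that $\gamma$ is $2z-1$ times a function of $v$. Other $\hat m$ bounded away from $0$ and $1$ only change constants.

**Proposition 1.** *Let $\tau=\sigma$. Every product $u(v)=\alpha(v)\gamma(v)$ of functions within budget satisfies*
$$\|u\|_1\le ab,\qquad\|u\|_2\le\tau\min(a,b),\qquad|u|\le\tau^2 .$$
*Conversely, every $u$ that satisfies these bounds with the first two halved is such a product.*

The proof is in Appendix A. When $a=b$, the middle bound follows from the other two up to a constant. The adversary may then make any bounded change to $P(Z\mid V)$ of total variation of order $a^2$.

### 3.2 Missingness is equivalent to contamination

**Theorem 2** (Equivalence). *Fix any problem, fitted models and budget $e$. Let $c=\min\{1/2,\ \eta/\tau,\ 1/(2\sigma)\}$.*

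1. *For every loss,*
$$R_N^{\rm con}(ce)\ \le\ R_N^{\rm mis}(e)\ \le\ R_N^{\rm dil}(e).$$
2. *For every standard loss, with $L=\lceil16/\eta^2\rceil$,*
$$K^{-1}R_{LN}^{\rm dil}(ce)\ \le\ R_N^{\rm mis}(e)\ \le\ R_N^{\rm dil}(e).$$
3. *Suppose that, for some $\kappa>0$, every $P[\mu,\beta]\in\mathcal P$ within budget satisfies*
$$1+\beta\ \ge\ \kappa+\tau\sigma. \tag{1}$$
*Then for every standard loss, with $L=\lceil4/(\eta^2\kappa)\rceil$,*
$$R_{LN}^{\rm con}(ce)\ \le\ R_{LN}^{\rm mis}(e)\ \le\ K\,R_N^{\rm con}(e).$$

The proof is in Appendix B. The constants $c$ and $L$ do not depend on the model, the parameter, the dimension, $a$, $b$ or $N$. The parameter needs no influence function.

Condition (1) holds if $(1+\tau)\sigma\le1-\kappa$. It also holds when $m$ and $\hat m$ are bounded away from $0$ and $1$ and $G/\hat G$ is uniformly within a small constant of $1$.

The theorem has three consequences.

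1. A lower bound under contamination is a lower bound for *every* missing-data method, doubly robust or not.
2. One preprocessing step serves all standard problems, up to these constants. Keep a recorded $Z$ with probability $\eta/\hat G$ and impute it from $\hat M$ in every other case. After this step, $\Delta$ and $S$ can be discarded.
3. Under (1), a learner of binary classifiers that tolerates the contamination yields a missing-data learner with at most twice its expected error under every test distribution. This follows by applying Lemma 7 to the prediction at each test point.

### 3.3 Failure of the undiluted comparison

Part 2 needs no condition, so one may hope that part 3 needs none either. This fails, even if the complete-data adversary is strengthened by an arbitrary constant factor.

**Theorem 3** (Separation). *For every $C>0$ there are $\delta>0$, a budget $e$ with $\sigma=1/2$, and a sequence of testing problems with binary $Z$ and constant fitted models, for which the following hold along a sequence $n\to\infty$.*

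1. *Some test has error at most $0.1$ given $n$ complete records from any law that has the same $V$-marginal as $P$ and lies within total variation $Cab$ of $P$.*
2. *$R_N^{\rm mis}(e)\ge1/2-o(1)$ for all $N\le n^{1+\delta}$.*

The proof is in Appendix C. The obstacle is a small set on which $\hat G$ badly underestimates $G$. Robustness to a stronger adversary can compensate for it.

Say that a test on $n$ complete records *tolerates $\varepsilon$-replacement* if, for each $P\in\mathcal P$, there is a Borel set of samples with $P^n$-probability at least $2/3$ on which the test stays correct after any $\varepsilon n$ or fewer records are changed.

**Proposition 4.** *Suppose $1+\beta\ge2\kappa$ on $\mathcal P$. Let $\tau$ be unrestricted, and assume also $\|\alpha\|_4\le a_4$. There is $C=C(\eta,\kappa,\sigma)$ with the following property. If a test on $n$ complete records tolerates $\varepsilon$-replacement with*
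$$\varepsilon\ge C\,(ab+a_4^2+n^{-1/2}),$$
*then some test on $\lceil4/(\eta^2\kappa)\rceil\,n$ incomplete records has error at most $0.1$.*

The proof is in Appendix D.

## 4 Certifying invariance

Let $Z$ be binary and let the representation $h$ take $k$ values. We work within one stratum $Y=y$ and measure dependence by
$$\operatorname{dep}(P)=\sum_{j=1}^k\big|P(h=j,Z=1)-P(h=j)P(Z=1)\big| .$$
Let $N^*$ be the least number of incomplete records with which some test separates $\operatorname{dep}=0$ from $\operatorname{dep}\ge\rho$, with error at most $1/4$, whenever $\|\alpha\|_2\le a$ and $\|\beta\|_2\le b$.

**Theorem 5.** *There are absolute constants $c_0,C_0,k_0>0$ with the following property. Let $k\ge k_0$, $a,b\le1$ and $C_0\,ab\le\rho\le c_0\min(a,b)/\log k$. For all fitted models,*
$$N^*\le C_\eta\Big(\frac{\sqrt k}{\rho^2}+\frac{k\,(ab)^2}{\rho^4}\Big).$$
*For $\hat G=\hat m=1/2$, even with $h$ uniformly distributed and $\tau=\sigma=1/2$,*
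$$N^*\ge c_0\Big(\frac{\sqrt k}{\rho^2}+\frac{k\,(ab)^2}{\rho^4\log^3k}\Big).$$

The proof is in Appendix E.

With $N\ge k$ complete records, dependence can be detected down to $k^{1/4}N^{-1/2}$. The usual rule predicts that missingness is harmless as long as $ab$ is below this level. Theorem 5 shows that $ab$ must in fact be below $N^{-1/2}$, up to logarithms.

For example, take $k=\sqrt N$ and $a=b=N^{-3/16}$. The complete-data error and the product $ab$ both equal $N^{-3/8}$. The smallest dependence that any method can detect is $N^{-5/16}$, up to logarithms.

## 5 Related work

Doubly robust estimation goes back to Robins et al. (1994), and Chernozhukov et al. (2018) developed its use with learned models. Upper bounds with a product remainder are known for conditional effects (Kennedy, 2023), U-statistics (Escanciano and Terschuur, 2022) and generative models (Luedtke and Fukumizu, 2025).

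The closest work is the structure-agnostic theory of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). It gives matching bounds for particular quadratic functionals and for linear functionals of a regression. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine these rates when the learners' function classes are also known, which we do not assume. Theorem 2 is specific to ignorable missingness, but it places no condition on the target.

Ma et al. (2024) and Verchand et al. (2026) model departures from missingness completely at random as contamination. Here ignorability holds exactly, and the contamination arises from errors in the auxiliary models.

Several of our tools are established.

- Random-sign perturbations are due to Robins and Ritov (1997) and Robins et al. (2009).
- Lemma 6 is Hoeffding's (1948) variance calculation applied to an inverted noise operator. It is a constructive relative of the tensorization of the less-noisy order on channels (see Makur and Polyanskiy, 2018).
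- Appendix D uses the blowing-up argument of Ahlswede et al. (1976).
- Our moment matching follows Cai and Low (2011) and Wu and Yang (2016).
- The extra term in Theorem 5 is the price of tolerance found by Canonne et al. (2022), and our upper bound uses their tester. What is new there is that missing data force this price to be paid.

## 6 Conclusion

With auxiliary models of given accuracy, missing nuisances are as hard to handle as noisy, contaminated ones. This reduces the minimax theory of any dependence measure under missingness to a question in robust statistics. It also shows that the product of errors measures a perturbation of the data, and need not enter the final error additively.

Three limitations remain. The two sides of Theorem 2 use budgets that differ by a constant factor, and some problems are sensitive to such factors. The reductions in part 1 act on one record at a time, but removing dilution may take exponential time. Finally, Theorem 3 rules out an undiluted equivalence at constant cost. We do not know whether one holds when the sample size and the contamination may both grow by a factor $N^{o(1)}$.

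## Appendix A. The contamination ball

The first claim of Proposition 1 follows from Cauchy–Schwarz and the pointwise bounds.

For the converse, assume $a\le b$ by symmetry. Set
$$\alpha=\max\{\sqrt{|u|a/b},\ |u|/\tau\},\qquad\gamma=u/\alpha,$$
with $0/0=0$. Then $\alpha\le\tau$ and $|\gamma|\le\min\{\sqrt{|u|b/a},\tau\}$. Moreover,
$$\|\alpha\|_2^2\le\frac ab\|u\|_1+\frac{\|u\|_2^2}{\tau^2}\le a^2,\qquad\|\gamma\|_2^2\le\frac ba\|u\|_1\le b^2.\qquad\square$$

## Appendix B. Proof of the equivalence

### B.1 From missing data to diluted data

Given an incomplete record, output $(V,Z)$ with probability $\Delta\eta/\hat G(V)$. Otherwise output $V$ and a draw from $\hat M(\cdot\mid V)$. By ignorability, the output nuisance given $W$ has law
$$\eta(1+\alpha)M+\{1-\eta(1+\alpha)\}\hat M=\{1+\eta(1+\alpha)\beta\}\hat M. \tag{2}$$

For fixed $z$, average over $S$ and define
$$\bar\beta=E[\beta\mid V],\qquad\alpha^\circ=E[\alpha^2\mid V]^{1/2},\qquad\gamma^\circ=E[\alpha\beta\mid V]/\alpha^\circ,$$
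again with $0/0=0$. Then $P=P[\mu,\bar\beta]$, and the output has law $P[\mu,\eta(\bar\beta+\alpha^\circ\gamma^\circ)]$.

Both $|\bar\beta|$ and $|\gamma^\circ|$ are at most $E[\beta^2\mid V]^{1/2}$, and both functions have zero $\hat M$-mean. So $\bar\beta,\alpha^\circ,\gamma^\circ$ are within budget. Hence $R_N^{\rm mis}(e)\le R_N^{\rm dil}(e)$.

### B.2 From contaminated data to missing data

Let $\psi$ be any rule for the missing experiment. Define a rule $\psi'$ on $N$ complete records as follows. Attach independent uniform $S_i$, draw $\Delta_i\sim\mathrm{Bernoulli}(\hat G(V_i))$, hide $Z_i$ when $\Delta_i=0$, and apply $\psi$.

Fix contaminated parameters $(\mu,\beta,\alpha,\gamma)$ within budget $ce$. Split $[0,1]$ into $J$ equal intervals, where $J$ is a power of two. For $\omega\in\{\pm1\}^J$, let $\xi_\omega$ equal $\omega_j$ on the left half of interval $j$ and $-\omega_j$ on its right half.

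Consider the missing-data law with $V\sim\mu$, an independent uniform $S$, and errors
$$\alpha_\omega(v,s)=\xi_\omega(s)\alpha(v),\qquad\beta_\omega(v,s,z)=\beta(v,z)+\xi_\omega(s)\gamma(v,z).$$
It is a valid law. Indeed $|\alpha_\omega|\le\eta$ gives $0<G\le1-\eta^2$, and $|\beta_\omega|\le2c\sigma\le1$. It is within budget $e$ because $c\le1/2$. Since $\int\xi_\omega=0$, its $(V,Z)$-marginal is exactly $P=P[\mu,\beta]$ for every $\omega$.

Now draw $\omega$ uniformly. Let $E_J$ be the event that $S_1,\dots,S_N$ fall in distinct intervals. Given the features, on $E_J$, the signs $\xi_\omega(S_i)$ are independent and uniform. The records are then conditionally independent, with $P(\Delta_i=0)=1-\hat G$ and
$$P(\Delta_i=1,Z_i\in dz)=\hat G\,E_\xi[(1+\xi\alpha)(1+\beta+\xi\gamma)]\,\hat M(dz)=\hat G\,(1+\beta+\alpha\gamma)\,\hat M(dz).$$
This is the law of the input that $\psi'$ passes to $\psi$. Therefore
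$$E[\ell(P,\psi')1_{E_J}]=2^{-J}\sum_\omega E_\omega[\ell(P,\psi)1_{E_J}],$$
and the right side is at most the maximal risk of $\psi$.

As $J\to\infty$, the events $E_J$ increase to an event of probability one. Monotone convergence gives $R_N^{\rm con}(ce)\le R_N^{\rm mis}(e)$. With B.1, this proves part 1.

### B.3 Removing dilution

Let $R=P[\mu,\varphi]$ with $1+\varphi\ge\kappa$, and let $Q=P[\mu,\eta\varphi]$. Put $L_0=4/(\eta^2\kappa)$ and let $N\ge L_0n$.

**Lemma 6.** *Let $A$ be a Hilbert-valued statistic of $n$ records. There is a statistic $U$ of $N$ records, depending only on $A,\hat M,\eta$, such that whenever $E_{R^n}\|A\|^2<\infty$,*
$$E_{Q^N}U=E_{R^n}A,\qquad\operatorname{Var}_{Q^N}U\le\operatorname{Var}_{R^n}A .$$

*Proof.* Symmetrizing $A$ preserves its mean and does not increase its variance, so assume that $A$ is symmetric. Let $\hat Mf(v)=\int f(v,z)\hat M(dz\mid v)$ and define
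$$Tf=\hat Mf+(f-\hat Mf)/\eta .$$

With $\hat R=P[\mu,0]$ we have $Q=\eta R+(1-\eta)\hat R$. Hence $T1=1$ and $E_QTf=E_Rf$. Both $\hat R$ and $Q$ are at most $R/\kappa$ as measures. So, by Jensen's inequality,
$$\|Tf\|_{L^2(Q)}\le\eta^{-1}\big(\|f\|_{L^2(Q)}+\|f\|_{L^2(\hat R)}\big)\le\sqrt{L_0}\,\|f\|_{L^2(R)} .$$

Apply $T$ to each of the $n$ arguments of $A$. Let $U$ be the average of the result over all $n$-subsets of the sample. The integrals involved exist almost surely, because $\hat R,Q\le R/\kappa$.

Write the Hoeffding decomposition of $A$ under $R$ as $A=\sum_{I\subseteq[n]}A_{|I|}(x_I)$, where $A_j$ has zero $R$-mean in each argument. Then $\operatorname{Var}A=\sum_{j\ge1}\binom nj\|A_j\|^2$. Each $T^{\otimes j}A_j$ has zero $Q$-mean in each argument, and
$$U=\sum_{j=0}^n\frac{\binom nj}{\binom Nj}\sum_{I\subseteq[N],\,|I|=j}T^{\otimes j}A_j(x_I).$$
The summands are orthogonal. Thus $EU=A_0=EA$, and
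$$\operatorname{Var}U=\sum_{j\ge1}\frac{\binom nj^2}{\binom Nj}\|T^{\otimes j}A_j\|^2\le\sum_{j\ge1}\Big(\frac{L_0n}N\Big)^j\binom nj\|A_j\|^2\le\operatorname{Var}A.\qquad\square$$

**Lemma 7.** *For any rule with $K$ actions on $n$ records, there is a rule on $N$ records with the following property. For every $R$ as above, it takes each action under $Q^N$ with at most $K$ times the probability of the original rule under $R^n$.*

*Proof.* Let $A_t\in[0,1]$ be the probability of action $t$ given the sample, and let $U_t$ be the statistic from Lemma 6. Since $T1=1$, we have $\sum_tU_t=1$, and so $\sum_tU_t^2\ge1/K$.

Choose action $t$ with probability $U_t^2/\sum_{t'}U_{t'}^2$. The expectation of this is at most $K\,EU_t^2\le K\,EA_t^2\le K\,EA_t$. $\square$

For squared error, Jensen's inequality allows us to assume that rules are not randomized. Lemma 6 then preserves the bias and does not increase the variance. For finitely many actions we use Lemma 7. In both cases,
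$$R_N^{\rm dil}\le K\,R_n^{\rm con}$$
for any budget under which $1+\beta+\alpha\gamma\ge\kappa$ always holds.

Under budget $ce$ we have $1+\beta+\alpha\gamma\ge1-\frac12-\frac\eta2\ge\frac14$. Together with part 1, this proves part 2. Under (1) the same inequality holds for budget $e$ with the given $\kappa$, which proves part 3. $\square$

## Appendix C. Failure of the undiluted comparison

Let $V$ be uniform on $[d]$, let $\hat m=1/2$ and $\hat G=\eta=10^{-5}$, and write $m=(1+x(v))/2$ with $|x|\le1/2$. Then $\beta=(2z-1)x$.

Let $J$ be a large even integer, chosen depending on $C$. Put
$$D=J^2,\quad\zeta=2\pi/D,\quad\Lambda=200,\qquad a=2(2\pi/J)^2,\quad b=4\pi/J,\quad\tau=\Lambda^2,\quad\sigma=1/2 .$$
Let $p(x)=\cos(D\arcsin(x/2))$. Because $4\mid D$, this is the Chebyshev polynomial of degree $D$ evaluated at $x/2$. On $[-1,1]$ it satisfies $|p|\le1$ and $|p'|\le D$. The hypotheses are
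$$H_1:\ E\,p(x(V))\ge\tfrac12,\qquad H_0:\ E\,p(x(V))\le-\tfrac12 .$$

**Complete data.** The contaminated function $x'$ takes values in $[-1,1]$ and satisfies $E|x'-x|\le2Cab$. So for large $J$,
$$|Ep(x')-Ep(x)|\le2DCab=O(C/J)\le1/4 .$$

For $1\le j\le D$, estimate $E\,x'(V)^j$ by the U-statistic with kernel
$$d^{\,j-1}\,1\{V_1=\dots=V_j\}\prod_{i\le j}(2Z_i-1).$$
It is unbiased. The conditional expectation of the kernel given $l$ records has second moment at most $d^{\,l-1}$. By Hoeffding's formula, the variance is $O_D(\sum_{l=1}^jd^{\,l-1}/n^l)$.

Take $n=\lceil C_Dd^{\,1-1/D}\rceil$ with $C_D$ large. Chebyshev's inequality then gives an estimate of $Ep(x')$ with error below $1/4$, with probability at least $0.9$. Its sign is the required test.

**Two laws with matching moments.** Define the signed measure
$$\nu=4^{-J}\sum_{j=-J}^J(-1)^j\binom{2J}{J+j}\delta_{j\zeta}.$$
Its positive and negative parts each have mass $1/2$.

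Let $q$ be a polynomial of degree at most $4D$ with $|q|\le1$ on $[-\Lambda,\Lambda]$. Then $q(\Lambda\sin\vartheta)$ is a trigonometric polynomial bounded by $1$ on the real line. By Bernstein's growth inequality, its modulus at complex $\vartheta$ is at most $e^{4D|\operatorname{Im}\vartheta|}$. Since $|\arcsin w|\le2|w|$ for $|w|\le1$, it follows that
$$|q(z)|\le e^{8D|z|/\Lambda}\qquad\text{for complex }|z|\le\Lambda .$$

The measure $\nu$ computes a finite difference of order $2J$. Cauchy's estimate on circles of radius $4J\zeta$ therefore gives
$$|\nu(q)|\le(\zeta/2)^{2J}\sup_{|t|\le J\zeta}|q^{(2J)}(t)|\le(\zeta/2)^{2J}\frac{(2J)^{2J}}{(4J\zeta)^{2J}}\,e^{40DJ\zeta/\Lambda}=\Big(\frac{e^{0.4\pi}}{16}\Big)^J\le4^{-J}.$$

By the Hahn–Banach and Riesz theorems, some signed measure $\nu'$ on $[-\Lambda,\Lambda]$, of total variation norm at most $4^{-J}$, agrees with $\nu$ on all polynomials of degree at most $4D$. The measures $\nu_++\nu'_-$ and $\nu_-+\nu'_+$ have equal mass. Normalize them to probability laws $\pi_1$ and $\pi_0$. These laws have the same moments up to order $4D$.

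**Missing data.** Under $H_i$, draw $t_v\sim\pi_i$ independently for each $v$. Let $S$ be independent uniform noise, and set
$$G(v)=\eta(1+t_v^2),\qquad x(v)=\frac{t_v}{1+t_v^2}.$$
Then $\eta\le G\le1$, $|x|\le1/2$ and $\alpha=t_v^2\le\tau$.

At $t=j\zeta$ with $|j|\le J$ we have $|t|\le2\pi/J$ and
$$D\arcsin(x/2)=\pi j+O(D|t|^3)=\pi j+O(1/J).$$
So $p(x)=(-1)^j+O(1/J)$ at these points. The contribution of $\nu'$ to each $\pi_i$ has mass at most $2\cdot4^{-J}$. Hence, for large $J$,
$$E_{\pi_1}p(x)>\tfrac34,\qquad E_{\pi_0}p(x)<-\tfrac34,\qquad E_{\pi_i}\alpha^2<a^2,\qquad E_{\pi_i}x^2<b^2 .$$
Fix such a $J$ and let $d\to\infty$. By the law of large numbers, the drawn law is within budget and satisfies $H_i$ with probability tending to one.

Given $V=v$, the three possible observations have probabilities
$$1-\eta(1+t_v^2)\qquad\text{and}\qquad\eta(1+t_v^2\pm t_v)/2 .$$
These are quadratic in $t_v$. So the two mixtures agree exactly on the event that no value of $V$ appears more than $2D$ times.

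The complementary event has probability at most $d(N/d)^{2D+1}$. This tends to zero when $N\le d^{\,1-1/(2D)}$, and then every test has maximal error at least $1/2-o(1)$. For $\delta=1/(2D)$ and large $d$, we have $n^{1+\delta}\le d^{\,1-1/(2D)}$. $\square$

## Appendix D. Tests that tolerate replacement

Apply the reduction of B.1. Its output has law $Q=P[\mu,\eta(\bar\beta+u)]$, where $u=E[\alpha\beta\mid V]$. Let
$$B=\{v:\ \sigma E[\,|\alpha|\mid V=v]>\kappa\}.$$
Markov's inequality gives $\mu(B)\le(\sigma a_4/\kappa)^4$. Set $\varphi=\bar\beta+u1_{B^c}$, $R=P[\mu,\varphi]$ and $Q'=P[\mu,\eta\varphi]$. Then $1+\varphi\ge\kappa$, and $R$ is within total variation $ab/2$ of $P$.

Let $H$ be the Hamming distance from an $n$-sample to the Borel set in the definition of tolerance. The test is correct whenever $H\le\varepsilon n$. McDiarmid's inequality says that, under any product law, $H$ deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2/n}$.

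Since $P^n(H=0)\ge2/3$, this gives $E_{P^n}H\le\sqrt n$. Coupling records one by one gives $E_{R^n}H\le\sqrt n+nab/2\le\varepsilon n/2$. So the test has error at most $e^{-\varepsilon^2n/2}$ under $R^n$.

Let $N=\lceil4/(\eta^2\kappa)\rceil n$. Lemma 7 gives a test, not depending on $R$, with error at most $2e^{-\varepsilon^2n/2}$ under $Q'^N$.

The laws $Q$ and $Q'$ agree outside $B$. On $B$, the density of $Q$ relative to $P[\mu,0]$ is at most $1+\sigma$ by (2), and that of $Q'$ is at least $1/2$. Hence
$$E_{Q'}(dQ/dQ')^2\le1+4(1+\sigma)^2\mu(B).$$
By Cauchy–Schwarz, the square of the error under $Q^N$ is at most
$$2\exp\{-\varepsilon^2n/2+4(1+\sigma)^2\mu(B)N\}.$$
This is at most $0.01$ when $C$ is large. $\square$

## Appendix E. Certifying invariance

### E.1 Upper bound

We use Theorem 2.2 of Canonne et al. (2022). It gives an absolute constant $c_1>0$ such that the following holds for $\varepsilon_2\le1$ and $\varepsilon_1\le c_1\varepsilon_2$. For two unknown laws on $[k]$, one can distinguish $\ell_1$ distance at most $\varepsilon_1$ from $\ell_1$ distance at least $\varepsilon_2$, with probability $4/5$, using
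$$O\Big(k\frac{\varepsilon_1^2}{\varepsilon_2^4}+k\frac{\varepsilon_1}{\varepsilon_2^2}+\frac{\sqrt k}{\varepsilon_2^2}+\frac{k^{2/3}}{\varepsilon_2^{4/3}}\Big)$$
samples from each.

Let $Z^*=\hat m+\Delta(Z-\hat m)/\hat G$. Then $|Z^*-\frac12|\le1/\eta$ and $E[Z^*\mid W]=m+\alpha(m-\hat m)$. Also $\|m-\hat m\|_2\le b/2$, so $E|\alpha(m-\hat m)|\le ab/2$.

For each record, draw a bit $B$ with mean $\frac12+\frac\eta4(Z^*-\frac12)\in[\frac14,\frac34]$. Then
$$\Big|\sum_j|\operatorname{Cov}(1\{h=j\},B)|-\frac\eta4\operatorname{dep}(P)\Big|\le\frac\eta4\,ab .$$
The $\ell_1$ distance between the laws of $h$ given $B=1$ and given $B=0$ equals this sum divided by $\operatorname{Var}B\in[\frac3{16},\frac14]$. It is thus at most $\varepsilon_1=4\eta ab/3$ under the null, and at least $\varepsilon_2=\eta\rho/2$ under the alternative. For large $C_0$ we have $\varepsilon_1\le c_1\varepsilon_2$.

Once $N$ exceeds an absolute constant, each value of $B$ occurs at least $N/8$ times with probability $0.95$. We then apply the tester.

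It remains to simplify its sample bound. Since $\rho^2\le ab$, the first term dominates both the second term and $k$. The last term equals $k^{1/3}(\sqrt k/\varepsilon_2^2)^{2/3}$, which is at most $k+\sqrt k/\varepsilon_2^2$. This gives the stated bound.

### E.2 Lower bound

Let $V=h$ be uniform on $[k]$, with $\eta=\tau=\sigma=1/2$. By Theorem 2(1) and Proposition 1, it suffices to prove the bound for complete records with
$$P(Z=1\mid v)=\frac{1+x(v)+u(v)}2,$$
where the true function $x$ and the contamination $u$ satisfy
$$\|x\|_2\le\frac b2,\qquad\|u\|_1\le\frac{ab}8,\qquad\|u\|_2\le\frac{\min(a,b)}{16},\qquad|x|,|u|\le\frac1{16}. \tag{3}$$

Here $\operatorname{dep}=\frac12E|x-Ex|$. Put $s=5\rho$. If $x$ equals $s$ on at least a fifth of the values of $V$, and $-s$ on at least a fifth, then $\operatorname{dep}\ge\rho$.

**First term.** As in Paninski (2008), take $u=0$ and compare $x=0$ with independent uniform signs $x(v)=\pm s$. For $k\ge k_0$, the second law has $\operatorname{dep}\ge\rho$ with probability $0.99$.

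With independent uniform signs $\epsilon_v$, the $\chi^2$ divergence between the two sample laws is
$$E\Big(1+\frac{s^2}k\sum_v\epsilon_v\Big)^N-1\le e^{N^2s^4/(2k)}-1 .$$
Hence $N^*\gtrsim\sqrt k/\rho^2$.

**Second term.** Set
$$J=\lceil\log_2(200k)\rceil,\qquad\zeta=\frac{800s^2(1+\ln J)}{ab},\qquad r=\frac s\zeta,\qquad\lambda=J\zeta .$$
The assumed range of $\rho$ gives $r\le1/4$ and $\lambda\le1/16$.

Lagrange interpolation shows that every even polynomial $q$ of degree at most $2J$ satisfies
$$q(s)=\sum_{j=0}^Jl_j\,q(j\zeta),\qquad l_j=\prod_{0\le i\le J,\ i\ne j}\frac{r^2-i^2}{j^2-i^2}.$$
For $j\ge1$,
$$|l_j|\le\frac{r^2}{j^2}\cdot\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le\frac{2r^2}{j^2}.$$

Define two laws on $[0,\lambda]$, each with its remaining mass at $0$:

- $\pi_0$ has mass $\frac12(l_j)_+$ at $j\zeta$ for each $j\ge1$;
- $\pi_1$ has mass $\frac12$ at $s$, and mass $\frac12(l_j)_-$ at $j\zeta$ for each $j\ge1$.

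Then attach an independent uniform sign to each. Odd moments vanish, and the interpolation identity shows that $\pi_0$ and $\pi_1$ have the same moments up to order $2J$. The bound on $l_j$ gives
$$E_{\pi_0}|t|\le\frac{s^2(1+\ln J)}\zeta=\frac{ab}{800},\qquad E_{\pi_i}t^2\le2Js^2 .$$

Under the null, take $x=0$ and draw the $u(v)$ independently from $\pi_0$. Under the alternative, take $u=0$ and draw the $x(v)$ independently from $\pi_1$. For small $c_0$, Markov's inequality shows that each of the three norm bounds in (3) fails with probability at most $0.01$. Under the alternative, $x(v)$ equals each of $\pm s$ with probability $1/4$. So $\operatorname{dep}\ge\rho$ with probability $0.99$ for $k\ge k_0$.

Now condition on the observed values of $V$, and let $n_v$ be the count of $v$. The signs $z=2Z-1$ observed at $v$ have density $\sum_IE_{\pi_i}[t^{|I|}]\prod_{l\in I}z_l$ relative to the uniform law. By Parseval's identity, the two versions of this law are within total variation
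$$\Big\{\sum_{j>2J}\binom{n_v}j\lambda^{2j}\Big\}^{1/2}.$$

Sum over $v$, and use Jensen's inequality with $E\binom{n_v}j\le(N/k)^j/j!$. If $N\lambda^2\le k$, the two sample laws are within total variation
$$k\Big(\sum_{j>2J}\frac1{j!}\Big)^{1/2}\le2k\,2^{-J}\le0.01 .$$
The two maximal errors of any test then sum to at least $0.95$, so one of them exceeds $1/4$. Hence
$$N^*>\frac k{\lambda^2}\gtrsim\frac{k\,(ab)^2}{\rho^4\log^3k}.$$
Averaging the two lower bounds completes the proof. $\square$
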